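\documentclass[10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathrm{gen}}

\begin{document}

\title{A Short Proof of the Power Information Bound on the Moments of the Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moments of the generalization error measure how far the empirical risk of a learning algorithm can stray from its population risk. Aminian, Toni and Rodrigues bounded these moments, for subgaussian losses, in terms of the power information between the training set and the hypothesis. We prove their bound by taking the expectation of one elementary pointwise inequality. The argument needs no tail bound, tail integral or gamma function estimate. It removes the integrality condition of the original statement and gives a smaller constant, which we show to be asymptotically optimal as the moment order grows. We also deduce their high-probability bound without its side conditions.
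\end{abstract}

\section{Introduction}

A supervised learning algorithm selects a hypothesis using a finite sample, so its training performance can misrepresent its performance on the population. Information-theoretic bounds control this discrepancy, the generalization error, through the dependence between the sample and the hypothesis.

One family of bounds concerns the average error. Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu} use mutual information. Chu and Raginsky~\cite{chu} recover many such results from a pointwise Young-type inequality. Momeni Hamaneh \textit{et al.}~\cite{momeni} combine H\"older's inequality with a subgaussian moment estimate involving the gamma function.

A second family holds with high probability. Alquier and Guedj~\cite{alquier} derive PAC-Bayesian bounds from H\"older's inequality. Single-draw bounds involving R\'enyi-type measures are given by Esposito \textit{et al.}~\cite{esposito}, Hellstr\"om and Durisi~\cite{hellstrom}, and Liu \textit{et al.}~\cite{liu}.

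Aminian, Toni and Rodrigues~\cite{aminian} study moments of every order. Their main result, \cite[Theorem~2]{aminian}, is the subject of this paper. Its proof, the only one we know of in the literature, passes to the product distribution by H\"older's inequality and then quotes a subgaussian moment estimate~\cite[Lemma~1.4]{rigollet}. That estimate rests on a Chernoff bound, an integral over the tail, and bounds on the resulting gamma function.

This passage through tail probabilities can be omitted, because a power is dominated by an exponential whose mean is controlled directly by the hypothesis. The device is classical: Buldygin and Kozachenko~\cite[Ch.~1]{buldygin} use it to bound subgaussian moments. We combine it with the arithmetic--geometric mean step that underlies H\"older's inequality. Neither ingredient is new.

The paper contains three things:
\begin{enumerate}
\item a short, self-contained proof of \cite[Theorem~2]{aminian}, with a smaller constant and no integrality condition;
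\item two consequences of allowing real moment orders, namely a moment bound with logarithmic dependence on the power information and a stronger form of the single-draw bound \cite[Theorem~4]{aminian};
\item an example showing that the constant delivered by the short proof is asymptotically optimal.
\end{enumerate}

Throughout, $P_V$ is the law of a random variable $V$, $\E_P$ is expectation under $P$, and logarithms are natural.

\section{Problem Formulation}

The setting is that of~\cite{aminian}. The training set $S=(Z_1,\dots,Z_n)$ has i.i.d.\ entries with law $\mu$ on $\mathcal Z$. A learning algorithm is a Markov kernel $P_{W|S}$ producing a hypothesis $W\in\mathcal W$. For a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$, the population and empirical risks are
\begin{align}
L_P(w,\mu)&\triangleq\E_{\mu}[\ell(w,Z)],\\
L_E(w,s)&\triangleq\frac1n\sum_{i=1}^n\ell(w,z_i),
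\end{align}
and the generalization error is the random variable
\begin{equation}
\gen\triangleq L_P(W,\mu)-L_E(W,S).
\end{equation}
The loss is assumed to be $\sigma$-subgaussian for some $\sigma>0$:
\begin{equation}\label{eq:sg}
\E_\mu\big[e^{\lambda(L_P(w,\mu)-\ell(w,Z))}\big]\le e^{\lambda^2\sigma^2/2}
\end{equation}
for all $w\in\mathcal W$ and $\lambda\in\mathbb R$.

Write $P\triangleq P_{W,S}$ and $Q\triangleq P_W\otimes P_S$, and fix $t,q>1$ with $\frac1t+\frac1q=1$. We measure dependence by the following quantities, which are taken to be infinite unless $P\ll Q$:
\begin{itemize}
\item the power information of order $t$,
$$I_P^{(t)}(W;S)\triangleq\E_Q\big[(dP/dQ)^t\big]-1,$$
which is the chi-square information when $t=2$;
\item the R\'enyi divergence of order $t$ between $P$ and $Q$,
$$D_t\triangleq\frac{1}{t-1}\log\big(I_P^{(t)}(W;S)+1\big).$$
\end{itemize}
Thus $(I_P^{(t)}(W;S)+1)^{1/t}=e^{D_t/q}$. All upper bounds below are trivial when these quantities are infinite, so we assume that they are finite.

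\section{Bounding the Moments with One Inequality}

For $u,x\ge0$ and $m>0$, the inequality $x\le e^{x-1}$ and the weighted arithmetic--geometric mean inequality give
\begin{equation}\label{eq:key}
u\,x^m\le u\,e^{m(x-1)}\le\frac{u^t}{t}+\frac{e^{mq(x-1)}}{q}.
\end{equation}
Take $u$ proportional to $dP/dQ$ and $x$ proportional to $|\gen|$, and average under $Q$. The left side gives the desired moment. The first term on the right gives the power information, and the second is controlled by~\eqref{eq:sg}. The outcome is as follows.

\begin{theorem}\label{thm:main}
For every real $m>0$,
\begin{equation}\label{eq:main}
\E_P|\gen|^m\le 2^{\frac1q}\sigma^m\Big(\frac{mq}{en}\Big)^{\frac m2}\big(I_P^{(t)}(W;S)+1\big)^{\frac1t}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The main theorem of~\cite{aminian} states that $|\E_P[\gen^m]|$ is at most the right side of~\eqref{eq:atr} below whenever $mq$ is an integer greater than $2$. Since $|\E_P[\gen^m]|\le\E_P|\gen|^m$, the next corollary contains it in full.

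\begin{corollary}\label{cor:atr}
If $mq\ge1$, and in particular if $m\ge1$, then
\begin{equation}\label{eq:atr}
\E_P|\gen|^m\le\sigma^m\Big(\frac{mq}{n}\Big)^{\frac m2}e^{\frac me}\big(I_P^{(t)}(W;S)+1\big)^{\frac1t}.
\end{equation}
\end{corollary}

\begin{proof}
In~\eqref{eq:main}, use $2^{1/q}\le2^m$ and $2/\sqrt e<1.3<e^{1/e}$.
\end{proof}

The cases $t=2$ and $m=1$ give the chi-square and average error bounds of \cite[Corollaries~1 and~2]{aminian}.

To see what has been saved, put $k=mq$. Apart from the independence of the samples, which both proofs use, the proof through \cite[Lemma~1.4]{rigollet} requires:
\begin{itemize}
\item H\"older's inequality;
\item a Chernoff bound, optimized at every threshold;
\item the formula for a moment as a tail integral;
\item the evaluation of that integral in terms of $k\,\Gamma(k/2)$;
\item the estimates $\Gamma(k/2)\le(k/2)^{k/2}$ and $k^{1/k}\le e^{1/e}$.
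\end{itemize}
Inequality~\eqref{eq:key} replaces this list. One could also reach~\eqref{eq:main} by quoting H\"older's inequality and the estimate $\E|\xi|^k\le2(k\sigma^2/e)^{k/2}$ of~\cite{buldygin} for centered $\sigma$-subgaussian $\xi$. We have not seen that combination used for this theorem. Our proof merges the proofs of those two results, and its advantage over quoting them is only that it is self-contained.

\begin{remark}
The proof uses~\eqref{eq:sg} only at the two points $\lambda=\pm\sqrt{mq/(n\sigma^2)}$. Hence Theorem~\ref{thm:main} remains true for subexponential losses, which satisfy~\eqref{eq:sg} only for $|\lambda|\le1/b$, as soon as $n\ge mqb^2/\sigma^2$.
\end{remark}

In terms of the R\'enyi divergence, \eqref{eq:main} reads
\begin{equation}\label{eq:renyi}
\E_P|\gen|^m\le\Big(\frac{\sigma^2mq}{n}\Big)^{\frac m2}\exp\Big(\frac{D_t+\log2}{q}-\frac m2\Big).
\end{equation}
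When the information is large, it pays to apply this at a higher order than the one wanted.

\begin{corollary}\label{cor:log}
For every real $m>0$,
\begin{equation}
\E_P|\gen|^m\le\Big(\frac{\sigma^2}{n}\max\{mq,\;2D_t+2\log2\}\Big)^{\frac m2}.
\end{equation}
\end{corollary}

\begin{proof}
Let $r=\max\{m,2(D_t+\log2)/q\}$. At order $r$, the exponential factor in~\eqref{eq:renyi} is at most $1$. By Jensen's inequality, $\E_P|\gen|^m\le(\E_P|\gen|^r)^{m/r}\le(\sigma^2rq/n)^{m/2}$.
\end{proof}

\section{From Moments to Single-Draw Bounds}

As in~\cite{aminian}, Markov's inequality turns a moment bound into a bound for a single draw of $(W,S)$. Because Theorem~\ref{thm:main} covers all positive orders, the best order is always available.

\begin{corollary}\label{cor:tail}
Let $\delta\in(0,1)$ and $\beta=D_t+q\log(1/\delta)$. With $P$-probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
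|\gen|\le\sqrt{\frac{2\sigma^2(\beta+\log2)}{n}}.
\end{equation}
\end{corollary}

\begin{proof}
Take $m=2(\beta+\log2)/q$. The right side of~\eqref{eq:renyi} is then $\delta$ times the $m$-th power of the right side of~\eqref{eq:tail}. Apply Markov's inequality to $|\gen|^m$.
\end{proof}

In this notation, \cite[Theorem~4]{aminian} gives the threshold $e^{1/e+1/2}\sqrt{2\sigma^2\beta/n}$ when $\beta$ is an integer greater than $2$. It follows from~\eqref{eq:tail}, since $\beta+\log2<e\beta$ in that range. The bound~\eqref{eq:tail} itself is known: it is implied by \cite[Corollary~6]{esposito}, which has Sibson's mutual information in place of $D_t$. The derivation above shows that the moment method attains the same numerical constants.

\section{Extremal Example}

We now check how much the short proof loses. This section is not needed for any of the preceding results.

Fix $m>0$ and put $p=mq$. Let $\xi$ be a bounded, centered, $\sigma$-subgaussian random variable that is not almost surely zero. Choose a bounded measurable function $g$ on $[0,1)$ whose law under the uniform distribution is that of $\xi$. Take $n=1$ and $\mathcal Z=\mathcal W=[0,1)$ with addition modulo $1$. Let $\mu$ be uniform, and set
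$$\ell(w,z)=\sup|g|-g(w-z).$$
This loss is non-negative and satisfies~\eqref{eq:sg}. The algorithm returns $W=Z_1+U$, where $U$ is independent of $Z_1$ and has density proportional to $|g|^{p-m}$.

\begin{proposition}\label{prop:sharp}
In this learning problem,
\begin{equation}\label{eq:equal}
\E_P|\gen|^m=\big(\E|\xi|^{p}\big)^{\frac1q}\big(I_P^{(t)}(W;S)+1\big)^{\frac1t}.
\end{equation}
If $p\ge40$, then $\xi$ can be chosen so that this equals $(1-e^{-p/8})^{1/q}$ times the right side of~\eqref{eq:main}.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

By~\eqref{eq:equal}, any proof of~\eqref{eq:atr} also proves a moment inequality for bounded subgaussian variables, so that part of the work can be shortened but not avoided. Letting $m\to\infty$ in the second claim shows that $2^{1/q}$ in~\eqref{eq:main} cannot be replaced by a smaller number depending only on $q$. Both observations apply to the signed moments of~\cite{aminian} on taking $m$ even.

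\section{Conclusion}

The power information moment bound of Aminian, Toni and Rodrigues follows by averaging the scalar inequality~\eqref{eq:key}. This proof treats all positive moment orders, uses only two values of the moment generating function of the loss, and yields an asymptotically optimal constant.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $p=mq$ and $X=\gen\,\sqrt{n/(p\sigma^2)}$. Under $Q$, the samples are i.i.d.\ with law $\mu$ given $W$. Hence~\eqref{eq:sg} with $\lambda=\pm\sqrt{p/(n\sigma^2)}$ gives $\E_Q e^{\pm pX}\le(e^{p/(2n)})^n=e^{p/2}$, and so
$$\E_Q\,e^{p(|X|-1)}\le 2e^{-p/2}\triangleq B.$$
Let $c=\big(B/(I_P^{(t)}(W;S)+1)\big)^{1/t}$. Averaging~\eqref{eq:key} under $Q$, with $u=c\,dP/dQ$ and $x=|X|$, yields
$$c\,\E_P|X|^m\le\frac Bt+\frac Bq=B.$$
Since $B/c=2^{1/q}e^{-m/2}(I_P^{(t)}(W;S)+1)^{1/t}$, this is~\eqref{eq:main}.\hfill$\square$

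\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $K=\E|\xi|^{p-m}>0$. The hypothesis $W$ is uniform, $\gen=g(W-Z_1)$, and
$$\frac{dP}{dQ}(w,z)=\frac{|g(w-z)|^{p-m}}{K}.$$
Under $Q$, the variable $g(W-Z_1)$ has the law of $\xi$. Since $(p-m)t=p$, we obtain
$$\E_P|\gen|^m=\frac{\E|\xi|^p}{K},\qquad I_P^{(t)}(W;S)+1=\frac{\E|\xi|^p}{K^t},$$
which proves~\eqref{eq:equal}.

For the second claim we may take $\sigma=1$, by scaling. Put $a=\sqrt p$ and $\theta=1-e^{-p/8}$. Let $\xi$ take each of the values $\pm a$ with probability $\theta e^{-p/2}$, and let it be $0$ otherwise. Then
$$\big(\E|\xi|^p\big)^{1/q}=(2\theta)^{1/q}(p/e)^{m/2},$$
so it remains to show that $\xi$ is $1$-subgaussian.

By symmetry it suffices to consider $\lambda\ge0$. We have
$$\E e^{\lambda\xi}=1+\theta e^{\lambda a-p/2}(1-e^{-\lambda a})^2,$$
so the inequality $\E e^{\lambda\xi}\le e^{\lambda^2/2}$ is equivalent to
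\begin{equation}\label{eq:check}
\theta e^{-(\lambda-a)^2/2}(1-e^{-\lambda a})^2\le1-e^{-\lambda^2/2}.
\end{equation}
If $\lambda\ge a/2$, the left side is at most $\theta$ and the right side is at least $\theta$. If $0\le\lambda\le a/2$, the left side is at most
\begin{align*}
e^{-p/8}\min\{1,p\lambda^2\}&\le\tfrac13\min\{1,\lambda^2\}\\
&\le\frac{\lambda^2}{2+\lambda^2}\le1-e^{-\lambda^2/2}.
\end{align*}
The first step uses $pe^{-p/8}\le40e^{-5}<\frac13$ for $p\ge40$, and the last uses $e^{\lambda^2/2}\ge1+\lambda^2/2$. This proves~\eqref{eq:check}.\hfill$\square$

\end{document}
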